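# No efficient code corrects errors of linear rank with $n^{1+\epsilon}$ erased entries, assuming low-noise LPN

Claude

*Autonomous unpublished manuscript*

***Abstract*—An $n\times n$ codeword over $\mathbb{F}_2$ is corrupted by an additive error of low rank, and some of its entries are erased. Gabidulin codes efficiently correct errors of rank $\Theta(n)$ together with $\Theta(n)$ erasures. We show that no efficient code can correct many more erasures, assuming that learning parity with noise (LPN) in dimension $k$ is hard at every noise rate $k^{-\beta}$, $0<\beta<1$. For every $\epsilon>0$ we give an explicit pattern with at most $n^\epsilon$ erasures in each row and column, and a samplable matrix of rank at most $n^{1-\delta}$, for some $\delta>0$, whose revealed entries are pseudorandom. On this pattern no polynomial time decoder recovers even one bit, whatever the code, although codes of rate $1-o(1)$ exist. Under the same assumption, for each $\theta\in[2/3,1)$ and $\epsilon>0$, we give a pattern erasing a vanishing fraction of the entries on which the efficiently achievable rate is $1-o(1)$ at rank $n^{\theta-\epsilon}$ and zero at rank $n^{\theta+\epsilon}$. Our patterns and errors are structured. The results do not cover independent random erasures.**

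## I. Introduction

Suppose that a codeword $C\in\mathbb{F}_2^{n\times n}$ is transmitted, an error $X^\star$ of rank at most $r$ is added, and the receiver sees only the entries of $C+X^\star$ in a set $\Omega$. Recovering $C$ is the problem of *decoding a rank code with erasures*. It is one of the applications that led Saunderson, Fazel and Hassibi [1] to study low rank matrix completion over $\mathbb{F}_2$. Their algorithm looks for low-weight relations that can be checked on fully revealed entries, and its guarantee for general rank $r$ matrices takes time $n^{O(r)}$. In coding, however, $r$ is typically a constant fraction of $n$.

Each impairment is easy to handle alone. Erasures are corrected by linear algebra, and rank errors by Gabidulin codes [2], [3]. These codes also tolerate erasures confined to few rows and columns [4], [5]; see [6] for a related model in network coding. For scattered erasures this guarantees only $O(n)$ of them. In contrast, counting shows that for any pattern of $o(n^2)$ erasures some code of rate $1-o(1)$ corrects errors of rank $o(n)$. Can any efficiently decodable code come close to this?

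Worst-case hardness results for completion and rank minimization, such as [7], [8], [9], do not answer the question, because the designer is free to choose a code with helpful structure. To rule out *all* codes we need an error that acts as a one-time pad. If the erasures were bit flips at unknown positions, LPN would supply one, since it implies that a low rank matrix plus sparse noise is pseudorandom. This observation underlies Alekhnovich's work on rigidity [10] and recent constructions of trapdoored matrices [11], [12]. It depends on the noisy positions being secret. Erased positions are public, and LPN with public noise positions is solved by Gaussian elimination.

We show that a fixed, public, very sparse erasure pattern is nevertheless enough. Under low-noise LPN (defined in Section II) we prove two results.

1) For every $\epsilon>0$ there is an explicit pattern of at most $n^{1+\epsilon}$ erasures on which no code with two or more codewords can be efficiently decoded from errors of rank $n^{1-\delta}$, for some $\delta>0$ (Section IV). For errors of linear rank, the exponent of the number of erasures handled by Gabidulin codes is therefore optimal among all efficient codes.

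2) For every $\theta\in[2/3,1)$ and $\epsilon>0$ there is an explicit pattern of $o(n^2)$ erasures on which the efficiently achievable rate falls from $1-o(1)$ to zero between ranks $n^{\theta-\epsilon}$ and $n^{\theta+\epsilon}$ (Section V).

A weaker form of the impossibility needs LPN at only one inverse polynomial noise rate (Corollary 3).

The proofs use two devices, described in Section III. The first fills in the erased entries of a sparse noise matrix so that its rank drops. It is a block version of the clique cover scheme for index coding [13], applied to dense graphs made of few induced matchings. Such graphs were used for channel scheduling in [14]. The two that we need are adapted from Alon, Moitra and Sudakov [15], and we include proofs of their properties. The second device covers the erased region with smaller copies of the construction, which removes most of the erasures.

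## II. Notation and preliminaries

Let $[n]=\{1,\dots,n\}$. A *pattern* is a set $\Omega\subseteq[n]\times[n]$ of revealed positions, and the other positions are its *erasures*. We write $P_\Omega(X)\in\mathbb{F}_2^{|\Omega|}$ for the revealed entries of $X$. A *line* is a row or a column. A *rectangle* is a set $I\times J$, where $I$ and $J$ are arbitrary subsets. All objects are sequences indexed by $n$, and bounds are asserted for sufficiently large $n$. An object is *explicit* if it can be computed in time polynomial in $n$. Logarithms are natural unless a base is shown.

A code $\mathcal{C}\subseteq\mathbb{F}_2^{n\times n}$ has *rate* $n^{-2}\log_2|\mathcal{C}|$. It *corrects rank $r$ on $\Omega$* if $P_\Omega(C+X)$ determines $C\in\mathcal{C}$ whenever $\operatorname{rank}(X)\le r$. The code may depend on $\Omega$. We first collect the standard positive results.

**Lemma 1.** *Let $\Omega$ be a pattern with $e$ erasures and let $r\ge1$.*

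1) *Some linear code of dimension at least $|\Omega|-4nr$ corrects rank $r$ on $\Omega$.*

2) *Given disjoint rectangles in $\Omega$ of sizes $a_\ell\times b_\ell$, one can construct a linear code of dimension at least*
$$\sum_\ell\big(a_\ell b_\ell-2r\max\{a_\ell,b_\ell\}\big)$$
*that corrects rank $r$ on $\Omega$ in polynomial time.*

3) *If $r=o(n)$ and $re=o(n^2)$, then some code of rate $1-o(1)$ corrects rank $r$ on $\Omega$ in polynomial time.*

*Proof.* The set $\mathcal{E}=\{P_\Omega(X):\operatorname{rank}(X)\le2r\}$ has at most $2^{4nr}$ elements. A subspace $\mathcal{C}\subseteq\mathbb{F}_2^{|\Omega|}$ that is maximal subject to $\mathcal{C}\cap\mathcal{E}=\{0\}$ satisfies $\mathcal{C}+\mathcal{E}=\mathbb{F}_2^{|\Omega|}$. This gives part 1.

If $2r<\min\{a,b\}$, there is an explicit linear code of $a\times b$ matrices, of dimension $ab-2r\max\{a,b\}$, that corrects errors of rank $r$ in polynomial time [2], [3]. Place such a code on each rectangle that is large enough, and zeros elsewhere. Submatrices of the error have rank at most $r$, so part 2 follows.

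For part 3 choose $b$ with $r=o(b)$, $b=o(n)$ and $be=o(n^2)$. Cut out $\lfloor n/b\rfloor^2$ disjoint $b\times b$ tiles, and delete from each tile the rows in which it has an erasure. Part 2 gives dimension at least $(n-b)^2-be-2rn^2/b$. □

A quantity is *negligible* if it is $n^{-\omega(1)}$. A random string is *pseudorandom* if every family of polynomial size circuits has negligible advantage in distinguishing it from a uniform string. In our negative results, *efficient* means computable by such circuits. This includes randomized polynomial time algorithms.

**Assumption LPN$(\beta)$**, for $0<\beta<1$. *Let $m$ be polynomially bounded in $k$. Let $A\in\mathbb{F}_2^{m\times k}$ and $s\in\mathbb{F}_2^k$ be uniform, and let $z\in\mathbb{F}_2^m$ have i.i.d. Bernoulli$(k^{-\beta})$ entries, all independently. Then $(A,As+z)$ is pseudorandom as $k\to\infty$.*

The assumption becomes stronger as $\beta$ grows. *Low-noise LPN* is the assumption that LPN$(\beta)$ holds for every $\beta\in(0,1)$. LPN was introduced to cryptography in [16], and the case $\beta=1/2$ is used in [10]. The noise rate $(\log^2k)/k$, lower than any that we need, is used in [17].

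**Lemma 2.** *Assume LPN$(\beta)$ and let $k=n^{\Theta(1)}$. Let $A\in\mathbb{F}_2^{n\times k}$ and $S\in\mathbb{F}_2^{k\times n}$ be uniform, and let $E\in\mathbb{F}_2^{n\times n}$ have i.i.d. Bernoulli$(k^{-\beta})$ entries, all independently. Then $AS+E$ is pseudorandom.*

*Proof.* Replace the columns by uniform vectors one at a time. Given $A$ and one challenge column, all the other columns can be sampled. So each of the $n$ steps changes the acceptance probability of an efficient test negligibly. □

## III. Basic strategy

Our aim is to construct patterns with the following property.

**Definition 1.** *A pattern $\Omega$* hides rank $r$ *if there is a random matrix $X^\star$, samplable in polynomial time and always of rank at most $r$, such that $P_\Omega(X^\star)$ is pseudorandom.*

### A. Consequences of hiding

**Lemma 3.** *Suppose that $\Omega$ hides rank $r$, with $X^\star$ as in Definition 1.*

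1) *Let $C_0,C_1$ be any two matrices and let $b$ be a uniform bit. No efficient decoder recovers $b$ from $P_\Omega(C_b+X^\star)$ with probability non-negligibly above $1/2$.*

2) *If $\Omega$ has $o(n^2)$ erasures, then no efficient algorithm finds, with non-negligible probability, a completion of $P_\Omega(X^\star)$ of rank at most $0.99n$.*

*Proof.* A fixed shift of a pseudorandom string is pseudorandom. The received word is therefore indistinguishable from uniform for both values of $b$, which proves part 1.

Let $c=\lceil n/100\rceil$. A matrix of rank at most $n-c$ is described by a set of $n-c$ spanning columns, their entries, and the coefficients of the other columns. There are at most $2^n2^{n(n-c)}2^{c(n-c)}=2^{n+n^2-c^2}$ such descriptions. So uniform entries on $\Omega$ have such a completion with probability $2^{-n^2/10^4+o(n^2)}$. Since a completion can be checked efficiently, an algorithm as in part 2 would distinguish $P_\Omega(X^\star)$ from uniform. □

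Part 1 places no restriction on the encoder. It remains true if the encoder is randomized or shares with the decoder a secret key independent of $X^\star$, since we can fix the best values of these random choices.

### B. Turning sparse errors into low rank errors

**Definition 2.** *Let $H\subseteq V\times V$ be a bipartite graph. A set $M\subseteq H$ is an* induced matching *if $(x,y')\notin H$ and $(x',y)\notin H$ for all distinct $(x,y),(x',y')\in M$. For a map $\pi:[n]\to V$, the* blow-up *of $H$ is the pattern*
$$\Omega(H,\pi)=\{(i,j):(\pi(i),\pi(j))\in H\}.$$

The rectangles $\pi^{-1}(x)\times\pi^{-1}(y)$ are called *blocks*. On a blow-up, all the blocks of an induced matching can be completed for the price of one.

**Lemma 4.** *Suppose that we are given a partition of $H$ into $T$ induced matchings, and a matrix $E$ whose blocks all have rank at most $\rho$. Then we can find in polynomial time a matrix $\hat E$ of rank at most $T\rho$ that agrees with $E$ on $\Omega(H,\pi)$.*

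*Proof.* Fix one matching $M=\{(x_t,y_t)\}_t$. The $x_t$ are distinct, and so are the $y_t$. Factor block $(x_t,y_t)$ of $E$ as $F_tG_t^T$, where both factors have $\rho$ columns. Let $F_M\in\mathbb{F}_2^{n\times\rho}$ equal $F_t$ on the rows $\pi^{-1}(x_t)$, for each $t$, and zero on all other rows. Define $G_M$ in the same way from the $G_t$ and $y_t$.

The matrix $F_MG_M^T$ agrees with $E$ on the blocks of $M$. Its other non-zero blocks have the form $(x_t,y_{t'})$ with $t\ne t'$, and these are erased. So $\hat E=\sum_MF_MG_M^T$ has the required properties. □

The pattern in Lemma 4 does not depend on $E$. It therefore reveals nothing about where the entries of $E$ are non-zero, and we can take $E$ to be LPN noise.

**Lemma 5.** *Assume LPN$(\beta)$ and let $k=n^{\Theta(1)}$. Suppose that $H$ has an explicit partition into $T$ induced matchings, and that $\pi$ is explicit with fibers of size at most $B$. Then $\Omega(H,\pi)$ hides rank*
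$$k+T\big(2B^2k^{-\beta}+\log^2n\big).\tag{1}$$

*Proof.* Sample $A,S,E$ as in Lemma 2 and put $\mu=B^2k^{-\beta}$. The number $W$ of ones in a block of $E$ satisfies $\mathbb{E}[\exp(W)]\le\exp(2\mu)$. By Markov's inequality,
$$\Pr[W>2\mu+\log^2n]\le\exp(-\log^2n).$$
There are at most $n^2$ non-empty blocks. Except with negligible probability, they all have rank at most $2\mu+\log^2n$. In that case let $X^\star=AS+\hat E$, with $\hat E$ from Lemma 4. Otherwise let $X^\star=0$.

The rank of $X^\star$ is at most (1). Except with negligible probability $P_\Omega(X^\star)=P_\Omega(AS+E)$, and the latter is pseudorandom by Lemma 2. □

### C. Removing erasures

In Lemma 5 the erasures conceal the difference $\hat E-E$. Pseudorandom noise conceals it equally well, and we can produce such noise with smaller instances of the same problem.

**Lemma 6.** *Let $\Omega_0\subseteq[n]\times[n]$ hide rank $r_0$, and let $\Omega'\subseteq[m]\times[m]$ hide rank $r'$, where $m=n^{\Theta(1)}$. Suppose that the erasures of $\Omega_0$ are covered by an explicit list of $m\times m$ rectangles $R_1,\dots,R_L$, which may overlap. Identify each $R_\ell$ with $[m]\times[m]$, and let $\Gamma_\ell\subseteq R_\ell$ be the copy of the erasures of $\Omega'$. Then*
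$$\Omega=([n]\times[n])\setminus\bigcup_\ell\Gamma_\ell$$
*hides rank $r_0+Lr'$.*

*Proof.* Let $X_0$ be the random matrix for $\Omega_0$. For each $\ell$ let $X_\ell$ be an independent copy of the random matrix for $\Omega'$, placed on $R_\ell$ and extended by zeros. Then $X^\star=X_0+\sum_\ell X_\ell$ has rank at most $r_0+Lr'$.

The string $P_\Omega(X^\star)$ depends on $X_\ell$ only through its entries in $R_\ell\setminus\Gamma_\ell$, and these are pseudorandom. We may therefore replace the $X_\ell$, one at a time, by independent matrices $U_\ell$ that are uniform on $R_\ell$ and zero elsewhere. There are polynomially many steps and $m=n^{\Theta(1)}$, so an efficient test gains only negligible advantage.

The sum $\sum_\ell U_\ell$ is uniform on $R=\bigcup_\ell R_\ell$ and zero elsewhere. Hence $X_0+\sum_\ell U_\ell$ equals $X_0$ outside $R$, while its restriction to $R$ is uniform and independent of $X_0$. Every position outside $R$ lies in $\Omega_0$, where $X_0$ is pseudorandom. So $X_0+\sum_\ell U_\ell$ is pseudorandom, and so is its restriction to $\Omega$. □

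## IV. Patterns with few erasures

To apply Lemma 6 repeatedly, we need a graph with few induced matchings whose non-edges are covered by small rectangles with little overlap.

### A. Choice of $H$

The following is a variant of the construction in [15, Section 2.2]. Fix an integer $q\ge40$ and let $D$ be a multiple of $4$. Let $V=[q]^D$, and let $H$ consist of the pairs $(x,y)$ that agree in fewer than $D/4$ coordinates.

**Lemma 7.** *The graph $H$ has an explicit partition into at most $(0.9\,q^2)^D$ induced matchings.*

*Proof.* By the usual entropy bound, a Hamming ball of radius $D/4$ in $\{0,1\}^D$ has at most $(4/3^{3/4})^D\le1.755^D$ elements. We can therefore greedily color $\{0,1\}^D$ with at most $1.755^D$ colors so that distinct strings of the same color differ in at least $D/4$ coordinates.

An edge $(x,y)$ is determined by its list of unordered pairs $(\{x_l,y_l\})_{l\in[D]}$ and by its *orientation* $o\in\{0,1\}^D$, where $o_l=1$ exactly when $x_l>y_l$. Put two edges in the same class if they have the same list and their orientations have the same color. Since $q\ge 40$, the number of classes is at most
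$$\big(1.755\,q(q+1)/2\big)^D\le(0.9\,q^2)^D.$$

Let $(x,y)$ and $(x',y')$ be distinct edges in one class. Their orientations differ in at least $D/4$ coordinates. In each such coordinate $x_l=y'_l$ and $x'_l=y_l$. So neither $(x,y')$ nor $(x',y)$ is an edge. □

Define $\sigma=\sigma(q)$ by $q^{6\sigma}=10/9$. Then $0<\sigma<1/2$, and $\sigma\to0$ as $q\to\infty$.

**Lemma 8.** *Assume low-noise LPN, fix $q\ge40$, and let $n=q^{2D}$ with $D$ a multiple of $4$. There is an explicit pattern $\Omega_0$ that hides rank $4n^{1-\sigma}$. Its erasures are covered by an explicit list of at most $n^{1/8+21\sigma}$ rectangles of size $n^{7/8}\times n^{7/8}$, and each line meets at most $n^{21\sigma}$ of them.*

*Proof.* Let $\pi:[n]\to V$ have fibers of size $B=q^D=\sqrt n$, and let $\Omega_0=\Omega(H,\pi)$. Lemma 7 gives $T\le0.9^Dn=n^{1-3\sigma}$. Apply Lemma 5 with
$$k=\lceil n^{1-\sigma}\rceil,\qquad\beta=\frac{1-2\sigma}{1-\sigma}.$$
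Then $B^2k^{-\beta}\le n^{2\sigma}$, so (1) is at most $4n^{1-\sigma}$.

For each $I\subseteq[D]$ of size $D/4$ and each $z\in[q]^I$, consider the rectangle of positions $(i,j)$ such that $\pi(i)$ and $\pi(j)$ both restrict to $z$ on $I$. These rectangles cover the erasures, and their sides have size $n/q^{D/4}=n^{7/8}$. For each $I$ there are $n^{1/8}$ of them, and each line meets exactly one. The number of sets $I$ is at most $2^D\le(10/9)^{7D}=n^{21\sigma}$. □

### B. Analysis

The overlap $n^{21\sigma}$ in Lemma 8 exceeds the factor of order $n^\sigma$ that is saved in the rank. So we cannot use the same $q$ at every level of a recursion. Instead we fix the inner construction first, and then take $q$ so large that the inner saving pays for the outer overlap. This works because the exponent $7/8$ does not depend on $q$.

**Theorem 1.** *Assume low-noise LPN. For every $\epsilon>0$ there are $\delta>0$ and, for all large $n$, an explicit pattern $\Omega\subseteq[n]\times[n]$ that has at most $n^\epsilon$ erasures in each line and hides rank $n^{1-\delta}$.*

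*Proof.* Put $\xi=\epsilon/2$ and $\alpha_t=(7/8)^t$. We prove the following by induction on $t$. There are $\delta_t>0$ and, for all large $n$, an explicit pattern that has at most $n^{\alpha_t+\xi}$ erasures per line and hides rank $n^{1-\delta_t}$. The theorem follows by taking a constant $t$ with $\alpha_t\le\xi$.

For $t=0$, erase every entry and take $X^\star=0$ and $\delta_0=1$.

Suppose the claim holds for $t$. Choose $q\ge40$ so large that
$$21\sigma\le\min\{\xi/16,\ \delta_t/2\}.$$
First let $n=q^{2D}$ with $D$ a multiple of $4$. Apply Lemma 6, taking $\Omega_0$ and the rectangles from Lemma 8, and taking $\Omega'$ from the induction hypothesis at size $m=n^{7/8}$. The number of erasures in each line of the resulting pattern is at most
$$n^{21\sigma}m^{\alpha_t+\xi}\le n^{\alpha_{t+1}+15\xi/16}.\tag{2}$$
The pattern hides rank
$$4n^{1-\sigma}+n^{1/8+21\sigma}m^{1-\delta_t}\le4n^{1-\sigma}+n^{1-3\delta_t/8}\le5n^{1-\sigma}.\tag{3}$$

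For general $n$, carry out this construction at the least admissible size $n'\ge n$, which satisfies $n'\le q^8n$. Restrict the pattern and the random matrix to the first $n$ rows and columns. This preserves pseudorandomness and increases neither the rank nor the number of erasures per line. Thus (2) and (3) hold up to constant factors, and the claim follows with $\delta_{t+1}=\sigma/2$. □

For a given $\epsilon$ the proof uses finitely many noise rates. It therefore needs LPN$(\beta)$ for only one $\beta=\beta(\epsilon)<1$.

### C. Applications of Theorem 1

*1) Rank codes with erasures:* Combining Theorem 1 with part 1 of Lemma 1 and part 1 of Lemma 3 gives our main conclusion.

**Corollary 1.** *Assume low-noise LPN and let $0<\epsilon<1$. There are $\delta>0$ and an explicit pattern $\Omega$ with at most $n^{1+\epsilon}$ erasures such that:*

1) *some linear code of rate $1-o(1)$ corrects rank $n^{1-\delta}$ on $\Omega$;*

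2) *no code with at least two codewords corrects rank $n^{1-\delta}$ on $\Omega$ with an efficient decoder.*

In particular, under this assumption and for any constants $\alpha,\epsilon>0$, no efficient code corrects all errors of rank $\alpha n$ together with all patterns of $n^{1+\epsilon}$ erasures.

The exponent cannot be lowered to $1$. Filling $\alpha n$ erased entries with zeros adds an error of rank at most $\alpha n$. So for $\alpha<1/4$, a Gabidulin code of rate $1-4\alpha-o(1)$ efficiently corrects rank $\alpha n$ together with any $\alpha n$ erasures. Part 3 of Lemma 1 also shows that $\delta$ must tend to zero with $\epsilon$, since efficient codes exist when $\delta>\epsilon$.

*2) Completion and index coding:* Under the same assumption, part 2 of Lemma 3 gives samplable instances of matrix completion with at most $n^\epsilon$ unknown entries per line. They have completions of rank at most $n^{1-\delta}$, but no efficient algorithm finds a completion of rank at most $0.99n$.

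This can be read as an index coding problem with linear demands. Receiver $i$ wants the linear combination of $n$ message bits given by the revealed entries of row $i$, and already knows the bits indexed by the erasures in that row. Linear broadcasts of length at most $\ell$ correspond to completions of rank at most $\ell$. In our instances $n^{1-\delta}$ transmissions suffice, yet no efficient algorithm finds a linear scheme that saves one percent over sending all the bits.

## V. A threshold in the rank

We now allow more erasures, though still a vanishing fraction, and locate the rank at which efficient decoding becomes impossible.

### A. Choice of $H$

The following is a variant of the construction in [15, Section 2.1]. Fix an integer $q\ge1$, put $Q=2q+1$, and let $D$ be even. Inner products and norms in this section are over $\mathbb{R}$. Among the spheres
$$\{x\in\{-q,\dots,q\}^D:\|x\|^2=c\},\qquad c=0,1,\dots,Dq^2,$$
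let $V$ be a largest one. Then $Q^D/(Dq^2+1)\le|V|\le Q^D$. Define
$$H=\{(x,y)\in V\times V:|\langle x,y\rangle|\le D/4\}.$$

**Lemma 9.** *The graph $H$ has the following properties.*

1) *Each vertex has at most $2|V|\exp(-D/(32q^4))$ non-neighbors.*

2) *$H$ has an explicit partition into at most $(12Q)^D$ induced matchings.*

3) *$H$ has an explicit partition into at most $Q^D(Dq^2+1)^2$ rectangles, each with sides of size at most $Q^{D/2}$.*

*Proof.* Fix $x$ and let $y$ be uniform on $V$. The law of $y$ is unchanged if its coordinates are multiplied by independent random signs. Since $|x_ly_l|\le q^2$, Hoeffding's inequality for these signs gives part 1.

For part 2, an integer vector $v$ with $\|v\|^2\le D$ also has $\|v\|_1\le D$. The number of such vectors is therefore at most
$$\sum_{v\in\mathbb{Z}^D}2^{D-\|v\|_1}=6^D.$$
Greedily color $V$ with at most $6^D$ colors so that distinct points of the same color have squared distance greater than $D$. Classify an edge $(x,y)$ by the sum $x+y$ and the color of $x$. There are at most $(4q+1)^D6^D\le(12Q)^D$ classes.

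If $(x,y)$ and $(x',y')$ are distinct edges in one class, then $y'-y=x-x'\ne0$. Since $\|x\|=\|x'\|$,
$$\langle x,y'\rangle-\langle x,y\rangle=\langle x,x-x'\rangle=\tfrac12\|x-x'\|^2>D/2.$$
Hence $\langle x,y'\rangle>D/4$, and $(x,y')\notin H$. Exchanging the two edges gives $(x',y)\notin H$.

For part 3, split each vector into halves, $x=(x^1,x^2)$ and $y=(y^1,y^2)$. Classify the pairs in $V\times V$ by
$$(a,b,c_1,c_2)=\big(x^1,\ y^2,\ \langle x^1,y^1\rangle,\ \langle x^2,y^2\rangle\big).$$
There are at most $Q^D(Dq^2+1)^2$ classes. Each is a rectangle
$$\{x\in V:x^1=a,\ \langle x^2,b\rangle=c_2\}\times\{y\in V:y^2=b,\ \langle a,y^1\rangle=c_1\}$$
with sides of size at most $Q^{D/2}$. On this rectangle $\langle x,y\rangle=c_1+c_2$, so it is either contained in $H$ or disjoint from $H$. □

### B. Analysis

The partition into rectangles gives an efficient code, and the partition into matchings gives a pseudorandom error.

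**Theorem 2.** *Let $1/2<\theta<1$ and $\epsilon>0$. There are $\delta>0$ and an explicit pattern $\Omega$, with at most $n^{1-\delta}$ erasures in each line, such that:*

1) *an explicit linear code of rate $1-o(1)$ corrects rank $n^{\theta-\epsilon}$ on $\Omega$ in polynomial time;*

2) *if LPN$(\beta)$ holds, then $\Omega$ hides rank $n^{\gamma+\epsilon}$, where*
$$\gamma=\max\Big\{2-2\theta,\ \frac{2\theta}{1+\beta}\Big\}.$$

*Proof.* Choose $q$ so that $\log12/\log Q\le\epsilon/2$. Let $D$ be the largest even integer with $Q^D\le n^{2-2\theta}$. Then $D=\Theta(\log n)$ and $|V|=n^{2-2\theta+o(1)}$. Let $\pi:[n]\to V$ have fibers of size at most
$$B=\lceil n/|V|\rceil=n^{2\theta-1+o(1)},$$
and let $\Omega=\Omega(H,\pi)$. By part 1 of Lemma 9, each line has at most $4n\exp(-D/(32q^4))$ erasures. This is at most $n^{1-\delta}$ for some $\delta>0$.

By part 3 of Lemma 9, $\Omega$ is a disjoint union of at most $n^{2-2\theta+o(1)}$ rectangles with sides at most $BQ^{D/2}\le n^{\theta+o(1)}$. For $r\le n^{\theta-\epsilon}$, part 2 of Lemma 1 gives a code of dimension at least
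$$|\Omega|-2r\,n^{2-\theta+o(1)}\ge n^2-n^{2-\delta}-n^{2-\epsilon+o(1)}.$$
This proves part 1.

By part 2 of Lemma 9 and the choice of $q$, the number of induced matchings is $T\le n^{2-2\theta+\epsilon/2}$. Apply Lemma 5 with $k=\lceil n^{2\theta/(1+\beta)}\rceil$. We have
$$TB^2k^{-\beta}\le n^{2\theta-\frac{2\theta\beta}{1+\beta}+\frac\epsilon2+o(1)}=n^{\frac{2\theta}{1+\beta}+\frac\epsilon2+o(1)}$$
and $T\log^2n\le n^{2-2\theta+\epsilon/2+o(1)}$. So (1) is at most $n^{\gamma+\epsilon}$, which proves part 2. □

### C. Applications of Theorem 2

*1) Matching bounds:* If $\theta\ge2/3$ then $2-2\theta\le\theta$, and $\gamma\to\theta$ as $\beta\to1$. Apply Theorem 2 with $\epsilon/2$ in place of $\epsilon$ and with $\beta$ close to $1$, and then use Lemma 3.

**Corollary 2.** *Assume low-noise LPN, and let $2/3\le\theta<1$ and $\epsilon>0$. There is an explicit pattern with $o(n^2)$ erasures on which errors of rank $n^{\theta-\epsilon}$ can be corrected in polynomial time at rate $1-o(1)$, while no code with at least two codewords efficiently corrects errors of rank $n^{\theta+\epsilon}$.*

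By Lemma 1, the rate achievable without computational limits remains $1-o(1)$ for every $r=o(n)$. The threshold is therefore purely computational. The efficient code uses only fully revealed rectangles, much as the algorithm of [1] uses only fully revealed relations. On these patterns, and under our assumption, no efficient method improves the correctable rank by more than a factor $n^{2\epsilon}$.

*2) A weaker assumption:* Taking $\theta=(1+\beta)/(2+\beta)$ gives $\gamma=2/(2+\beta)$, which is less than $1$ for every $\beta>0$.

**Corollary 3.** *Assume LPN$(\beta)$ for some $\beta\in(0,1)$. For every $\epsilon>0$ there are $\delta>0$ and an explicit pattern that has at most $n^{1-\delta}$ erasures per line and hides rank $n^{2/(2+\beta)+\epsilon}$. In particular, for every constant $\alpha>0$, no code with at least two codewords efficiently corrects all errors of rank $\alpha n$ together with all patterns of $\alpha n^2$ erasures.*

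## VI. Discussion

The hardness results are conditional on LPN, and they concern specially constructed patterns and errors. They rule out codes with worst-case guarantees, even codes designed for the pattern. They do not settle the model of [1], in which entries are revealed independently at random, and they do not apply to uniformly random low rank errors. Two questions about worst-case patterns also remain open. The first is whether efficient decoding is impossible at ranks below $n^{2/3}$. The second is whether the condition $re=o(n^2)$ in Lemma 1 marks the limit of efficient decoding, up to factors $n^{o(1)}$, at every polynomial rank. Corollary 1 confirms this at linear rank.
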